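# A SHORT PROOF OF THE NUMERICALLY BANDED STRUCTURE OF THE DUAL HESSIAN FOR A CLASS OF CONVEX PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Klintberg and Gros bounded the part of the dual Hessian that lies outside a diagonal band, for regular separable convex problems with stagewise couplings. This note derives a stronger estimate from one matrix identity and the discriminant of a quadratic, without polynomial approximation or any cited decay theorem. With $m$ local and $p$ coupling constraints per stage, the published inequality follows with its original constants when $p\le 2m$ and its geometric sum is nonempty. An example shows that neither restriction can be dropped. The stronger estimate holds for all $m$ and $p$.

**Key words.** dual decomposition, dual Hessian, block-tridiagonal matrices, exponential decay

**AMS subject classifications.** 15A45, 49M27, 49M29, 90C25

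## 1. Introduction

Newton methods for dual decomposition require a linear solve with the dual Hessian, which is usually dense. For problems arising in distributed model predictive control, Klintberg and Gros [6] proposed to keep only a diagonal band of this matrix. Their main result [6, Lemma 3.6] bounds the Frobenius norm of the discarded part.

Their proof starts from the theorem of Demko, Moss, and Smith [4] on inverses of band matrices, which rests on the best polynomial approximation of $1/x$. It continues through a second truncation, row sums, Gershgorin's theorem, and a count of bandwidths. Related later estimates also use polynomials: the authors of [10] work with Chebyshev expansions, and the authors of [2] invoke the convergence theorem for conjugate residuals. Truncated geometric series, as in [1, 9], are more elementary. However, for a positive definite matrix with condition number $\kappa$ they give the rate $(\kappa-1)/(\kappa+1)$, which for large $\kappa$ is slower than the rate in [6].

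In this note, no approximation of the inverse is constructed. We scale a block-tridiagonal matrix by geometric weights and observe that its quadratic form stays nonnegative. The same then holds for the inverse, and a discriminant gives the decay. Summing squares over the discarded entries finishes the proof.

Several ingredients are classical. Conjugation by exponential weights is due to Combes and Thomas [3], and it is usually followed by a norm estimate for the conjugated inverse; see [5, section 11.2]. The alternating sign change used below is a standard device for two-cyclic matrices; see [11]. The case $r=1$ of Lemma 3.2 is an instance of Wielandt's inequality; see [7]. The rate in that lemma is the rate of [4], and its constant is familiar from the conjugate gradient method. Our contribution is the proof, which reaches this rate by positivity alone.

The inequality printed in [6] is false for some parameters, so its range needs a correction. We prove it when $p\le 2m$ and its geometric sum is nonempty, and we show that both conditions are needed. Our main estimate, Theorem 3.3, needs neither.

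Section 2 states the problem and the assumptions. Section 3 contains the whole proof, and section 4 covers inequality constraints treated by a barrier. Section 5 gives the counterexample, and section 6 concludes.

### 1.1. Notations and terminology

The Frobenius norm is $\|\cdot\|_F$, and $\|\cdot\|_2$ is the Euclidean or spectral norm. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite. For a symmetric positive definite $A$ with extreme eigenvalues $\sigma_{\min}(A)$ and $\sigma_{\max}(A)$, we write

$$
\|x\|_A=(x^TAx)^{1/2},\qquad \kappa(A)=\frac{\sigma_{\max}(A)}{\sigma_{\min}(A)},\qquad q(A)=\frac{\sqrt{\kappa(A)}-1}{\sqrt{\kappa(A)}+1}.
$$

For an integer $M\ge0$, the matrix $[A]_M^C$ is obtained from $A$ by setting the entries with $|i-j|\le M$ to zero.

## 2. Problem formulation

The problem studied in [6] has $P$ agents and $N\ge2$ stages:

$$
\min_z\ \sum_{k=1}^P f_k(z_k)\quad\text{s.t.}\quad \sum_{k=1}^P F_kz_k=e,\qquad C_kz_k=c_k,\quad k=1,\dots,P. \tag{2.1}
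$$

Here $z_k=(z_{k,1},\dots,z_{k,N})$ with $z_{k,i}\in\mathbb R^n$, the costs are $f_k(z_k)=\sum_{i=1}^Nf_{k,i}(z_{k,i})$, and

$$
C_k=\begin{bmatrix}C_{k,1}&D_{k,2}&&\\&\ddots&\ddots&\\&&C_{k,N-1}&D_{k,N}\end{bmatrix},\qquad F_k=\operatorname{diag}(F_{k,1},\dots,F_{k,N}), \tag{2.2}
$$

with $C_{k,i},D_{k,i}\in\mathbb R^{m\times n}$ and $F_{k,i}\in\mathbb R^{p\times n}$. Thus $C_k$ has $\bar m=m(N-1)$ rows. We fix a multiplier $\lambda\in\mathbb R^{pN}$ for the coupling constraints.

*Assumption 2.1.* For every $k$:

1. The function $f_k$ is convex and twice continuously differentiable, and $C_k$ has full row rank.
2. The function $f_k(z_k)+\lambda^TF_kz_k$ has a minimizer $z_k^*$ subject to $C_kz_k=c_k$, and $H_k=\nabla^2f_k(z_k^*)$ is positive definite.

The first item follows from the assumptions of [6]. The second is implicit there, since the bound is expressed through $H_k^{-1}$.

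## 3. Dual decomposition

With the sign convention of [6], the dual function is

$$
d(\lambda)=\lambda^Te-\sum_{k=1}^P\ \min_{C_kz_k=c_k}\big(f_k(z_k)+\lambda^TF_kz_k\big).
$$

Its Hessian will be described by

$$
\Lambda_k=C_kH_k^{-1}C_k^T,\qquad B_k=C_kH_k^{-1}F_k^T.
$$

The matrix $H_k$ is block diagonal. By (2.2) and Assumption 2.1, $\Lambda_k$ is therefore block tridiagonal and positive definite, and block column $s$ of $B_k$ vanishes outside block rows $s-1$ and $s$.

### 3.1. Numerical structure of the dual Hessian

We begin with the standard sensitivity formula, which is also the starting point of [6].

**PROPOSITION 3.1.** *Under Assumption 2.1,*

$$
\nabla^2d(\lambda)=\sum_{k=1}^P\big(F_kH_k^{-1}F_k^T-B_k^T\Lambda_k^{-1}B_k\big). \tag{3.1}
$$

*Proof.* The minimizers are characterized by $\nabla f_k(z_k^*)+F_k^T\lambda+C_k^T\mu_k=0$ and $C_kz_k^*=c_k$. Since $H_k$ and $\Lambda_k$ are invertible, the implicit function theorem makes $z_k^*$ and $\mu_k$ locally $C^1$ functions of $\lambda$. Their Jacobians $Z_k$ and $Y_k$ satisfy

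$$
H_kZ_k+F_k^T+C_k^TY_k=0,\qquad C_kZ_k=0.
$$

Hence $Y_k=-\Lambda_k^{-1}B_k$ and $Z_k=-H_k^{-1}(F_k^T-C_k^T\Lambda_k^{-1}B_k)$. The chain rule and $C_kZ_k=0$ give $\nabla d=e-\sum_kF_kz_k^*$. Thus $\nabla^2d=-\sum_kF_kZ_k$, which is (3.1). $\square$

The decay comes from the following lemma.

**LEMMA 3.2.** *Let $\Lambda$ be symmetric, positive definite, and block tridiagonal, and let $q=q(\Lambda)$. If the vector $u$ vanishes after block $s$ and the vector $v$ vanishes before block $s+r$, where $r\ge1$, then*

$$
|u^T\Lambda^{-1}v|\le\frac{2q^r}{1+q^{2r}}\,\|u\|_{\Lambda^{-1}}\|v\|_{\Lambda^{-1}}. \tag{3.2}
$$

*Proof.* Put $\kappa=\kappa(\Lambda)$. If $\kappa=1$, then $\Lambda$ is a multiple of the identity and both sides vanish, so let $\kappa>1$. Merge the blocks up to $s$ into one block, and likewise those from $s+r$ on. The matrix stays block tridiagonal, with blocks that we number $0,\dots,r$. Now $u$ is supported in block $0$ and $v$ in block $r$.

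Let $W=\operatorname{diag}(I,qI,\dots,q^rI)$, $J=\operatorname{diag}(I,-I,I,\dots)$, and $X=W\Lambda W^{-1}$. Then

$$
\frac{X+X^T}{2}=\frac{\kappa\Lambda-J\Lambda J}{\kappa-1}, \tag{3.3}
$$

because both sides keep the diagonal blocks of $\Lambda$ and multiply the adjacent blocks by $\frac12(q+q^{-1})=\frac{\kappa+1}{\kappa-1}$. The right-hand side is positive semidefinite, since $J\Lambda J\preceq\sigma_{\max}(\Lambda)I\preceq\kappa\Lambda$.

Writing an arbitrary vector as $y=Xx$, we obtain $y^TX^{-1}y=x^TX^Tx\ge0$. For $y=\alpha u+v$ with $\alpha\in\mathbb R$, this reads

$$
0\le(\alpha u+q^rv)^T\Lambda^{-1}(\alpha u+q^{-r}v)=\alpha^2\|u\|_{\Lambda^{-1}}^2+\alpha\,(q^r+q^{-r})\,u^T\Lambda^{-1}v+\|v\|_{\Lambda^{-1}}^2.
$$

The discriminant of this quadratic in $\alpha$ is therefore nonpositive, which is (3.2). $\square$

Applying the lemma to the columns of $B_k$ gives the main result.

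**THEOREM 3.3.** *Let Assumption 2.1 hold, let $M\ge2p-1$, and put $r=\lfloor(M+1)/p\rfloor-1$ and $q_k=q(\Lambda_k)$. Then*

$$
\big\|[\nabla^2d(\lambda)]_M^C\big\|_F\le\sum_{k=1}^P\frac{2q_k^{\,r}}{\sigma_{\min}(\Lambda_k)}\,\|B_k\|_F^2. \tag{3.4}
$$

*Proof.* The matrices $F_kH_k^{-1}F_k^T$ in (3.1) are block diagonal with $p\times p$ blocks, so they vanish outside the band. Fix $k$, and let $b_1,\dots,b_{pN}$ be the columns of $B_k$.

If $j-i>M$, then $j-i\ge p(r+1)$, so the stages $s=\lceil i/p\rceil$ and $t=\lceil j/p\rceil$ satisfy $t-1\ge s+r$. The column $b_i$ vanishes after block $s$, and $b_j$ vanishes before block $t-1$. Since $r\ge1$, Lemma 3.2 gives

$$
\big|(B_k^T\Lambda_k^{-1}B_k)_{i,j}\big|=|b_i^T\Lambda_k^{-1}b_j|\le\frac{2q_k^{\,r}}{\sigma_{\min}(\Lambda_k)}\,\|b_i\|_2\|b_j\|_2.
$$

By symmetry, this holds whenever $|i-j|>M$. Square and sum over these pairs, using $\sum_{i,j}\|b_i\|_2^2\|b_j\|_2^2=\|B_k\|_F^4$. Taking square roots and applying the triangle inequality over $k$ yields (3.4). $\square$

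### 3.2. The bound of Klintberg and Gros

It remains to compare constants. Those of [6] are

$$
\theta=M-m-2p+1,\qquad \omega_k=q_k^{1/(2m)},\qquad K_k=\max\big\{\sigma_{\min}^{-1}(\Lambda_k),\,1+\sqrt{\kappa(\Lambda_k)}\big\}.
$$

**COROLLARY 3.4.** *Let Assumption 2.1 hold. If $p\le2m$ and $0\le\theta<mN$, then*

$$
\big\|[\nabla^2d(\lambda)]_M^C\big\|_F\le\sum_{k=1}^P\|F_kH_k^{-1}C_k^T\|_F^2\,\sqrt{\bar m}\,K_k\,\frac{\omega_k^\theta-\omega_k^{mN}}{1-\omega_k}. \tag{3.5}
$$

*Proof.* Theorem 3.3 applies because $\theta\ge0$, and

$$
2mr\ge pr\ge M+2-2p=\theta+m+1. \tag{3.6}
$$

Hence $q_k^r\le\omega_k^{\theta+1}$, and (3.5) follows from (3.4) provided that

$$
2\omega_k^{\theta+1}\le\sqrt{\bar m}\,\big(\omega_k^\theta+\dots+\omega_k^{mN-1}\big).
$$

This holds if the sum has at least two terms or if $\bar m\ge4$. Otherwise $\theta=mN-1$ and $N\le4$, and (3.6) gives $r\ge(N+1)/2>N-2$. Then $M\ge pN-1$, so the left-hand side of (3.5) is zero. $\square$

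Since $\|\cdot\|_2\le\|\cdot\|_F$, the spectral norm version [6, Proposition 3.7] follows in the same range.

In [6], inequality (3.5) is stated for $M>p$ and $\theta\ge0$, where the first condition follows from the second. When $p\le m$, Corollary 3.4 covers every such $M$ that discards an entry. When $\theta=mN$ and $M\ge pN-1$, both sides of (3.5) are zero. The remaining cases are examined in section 5.

## 4. Extension to inequality constrained problems

Suppose that constraints $G_kz_k\le h_k$ are added to (2.1), with $G_k$ block diagonal over the stages. Following [8, 6], fix $\tau>0$ and define $d(\lambda,\tau)$ as the dual function obtained by replacing $f_k$ with

$$
f_k(z_k)-\tau\sum_j\log\,(h_k-G_kz_k)_j. \tag{4.1}
$$

The Hessian of (4.1) is $\Phi_k=\nabla^2f_k(z_k)+\tau G_k^TS_k^{-2}G_k$, where $S_k=\operatorname{diag}(h_k-G_kz_k)$.

**COROLLARY 4.1.** *Let item 1 of Assumption 2.1 hold, and suppose that each barrier subproblem has a minimizer at which $\Phi_k$ is positive definite. Then Theorem 3.3 and Corollary 3.4 hold for $\nabla^2d(\lambda,\tau)$, in the same parameter ranges, with $\Phi_k$ in place of $H_k$ throughout.*

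*Proof.* On its open convex domain, (4.1) is convex, twice continuously differentiable, and a sum over the stages. Section 3 uses differentiability only near the minimizers, so it applies unchanged. $\square$

This recovers [6, Corollary 4.2] for $p\le2m$ and $0\le\theta<mN$.

## 5. An analytical example

This section is not needed for the proofs above. It shows that the restrictions in Corollary 3.4 belong to the inequality itself.

Take any $m,p\ge1$ and $N\ge3$. Let $P=1$, $n=m+p$, $f_1(z)=\frac12\|z\|_2^2$, $e=0$, $c_1=0$, and

$$
C_{1,i}=\begin{bmatrix}-\tfrac12I_m&0\end{bmatrix},\qquad D_{1,i}=\begin{bmatrix}I_m&0\end{bmatrix},\qquad F_{1,i}=\begin{bmatrix}E&I_p\end{bmatrix},
$$

where $E\in\mathbb R^{p\times m}$ has ones in its first column and zeros elsewhere. The identity blocks make all constraints linearly independent, so the assumptions of [6] hold.

The matrix $\Lambda_1$ has diagonal blocks $\frac54I_m$ and adjacent blocks $-\frac12I_m$, so its spectrum lies in $[\frac14,\frac94]$. It follows that $0<q_1\le\frac12$ and $K_1\le4$. Also, $\|B_1\|_F^2=\frac54p(N-1)$.

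By (3.1), $\nabla^2d=F_1\Pi F_1^T$, where $\Pi$ is the orthogonal projector onto $\ker C_1$. This kernel consists of the sequences $(x_i,w_i)\in\mathbb R^m\times\mathbb R^p$ with $x_i=2^{1-i}x_1$ and $w_i$ arbitrary. For $s\ne t$, every entry of block $(s,t)$ of $\nabla^2d$ therefore equals $2^{2-s-t}/\nu$, where $\nu=\sum_{i=0}^{N-1}4^{-i}<\frac43$.

If $2p-1\le M\le pN-2$, the discarded entry $(1,M+2)$ lies in block $(1,r+2)$. Hence

$$
\big\|[\nabla^2d(\lambda)]_M^C\big\|_F\ge\tfrac38\,2^{-r}\ge\tfrac38\,2^{-M/p}. \tag{5.1}
$$

Consequently, (3.5) fails in each of the following cases.

1. If $\theta>mN$, its right-hand side is negative.
2. If $\theta=mN$ and $M\le pN-2$, its right-hand side is zero, contrary to (5.1).
3. If $p>2m$, take $M=mN$ with $N$ large, so that $0\le\theta<mN$ and (5.1) applies. The geometric sum in (3.5) has $m+2p-1$ terms, so the right-hand side is $O(N^{3/2}2^{-N/2})$. Since $m/p<\frac12$, this is eventually smaller than $\frac38\,2^{-mN/p}$.

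The third failure traces back to the bandwidth count in [6, Proposition 3.5]. That count does not account for a stage occupying $m$ indices in $\Lambda_k$ but $p$ indices in the dual Hessian.

## 6. Conclusions and future research directions

The numerically banded structure of the dual Hessian follows from identity (3.3). Under Assumption 2.1, the resulting bound holds for every bandwidth $M\ge2p-1$ and decreases like $q_k^{M/p}$. It implies the inequality of Klintberg and Gros for $p\le2m$ and $0\le\theta<mN$, and it replaces that inequality outside this range.

The proof uses the positive definiteness of $\Lambda_k$. It would be useful to find an equally short argument for nonconvex problems, where $H_k$ is positive definite only on $\ker C_k$.

## REFERENCES

[1] P. J. BICKEL AND M. LINDNER, *Approximating the inverse of banded matrices by banded matrices with applications to probability and statistics*, arXiv:1002.4545, 2010.

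[2] R. BROWN, F. ROSSI, K. SOLOVEY, M. T. WOLF, AND M. PAVONE, *On local computation for optimization in multi-agent systems*, arXiv:2002.12313, 2020.

[3] J. M. COMBES AND L. THOMAS, *Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators*, Comm. Math. Phys., 34 (1973), pp. 251–270.

[4] S. DEMKO, W. F. MOSS, AND P. W. SMITH, *Decay rates for inverses of band matrices*, Math. Comp., 43 (1984), pp. 491–499.

[5] W. KIRSCH, *An invitation to random Schrödinger operators*, arXiv:0709.3707, 2007.

[6] E. KLINTBERG AND S. GROS, *Numerical structure of the Hessian of the Lagrange dual function for a class of convex problems*, SIAM J. Control Optim., 55 (2017), pp. 574–593.

[7] M. LIN AND G. SINNAMON, *The generalized Wielandt inequality in inner product spaces*, Eurasian Math. J., 3 (2012), pp. 72–85.

[8] I. NECOARA AND J. SUYKENS, *An interior-point Lagrangian decomposition method for separable convex optimization*, J. Optim. Theory Appl., 143 (2009), pp. 567–588.

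[9] S. SHIN, M. ANITESCU, AND V. M. ZAVALA, *Exponential decay of sensitivity in graph-structured nonlinear programs*, arXiv:2101.03067, 2021.

[10] S. SHIN, W. G. Y. TAN, AND M. ANITESCU, *Improved approximation bounds for Moore–Penrose inverses of banded matrices with applications to continuous-time linear quadratic control*, arXiv:2411.04400, 2024.

[11] D. YOUNG, *Iterative methods for solving partial difference equations of elliptic type*, Trans. Amer. Math. Soc., 76 (1954), pp. 92–111.
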